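\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Dynamics of the Batch Minority Game with Decision Noise\\
from One Added Agent and One Sum Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short rigorous derivation of the effective single-agent theory of the batch minority game with inhomogeneous decision noise, which Coolen, Heimel and Sherrington obtained from a path integral. It holds for $N\to\infty$ agents at fixed times, and for every ratio $\alpha>0$ of information values to agents. Initial conditions and noise strengths must be independent of the strategies and have a limiting distribution. The decision rule can be any non-constant binary rule whose discontinuities have measure zero; this includes additive and multiplicative noise. We show that (i) one added agent feels a Gaussian field and a retarded self-interaction, and (ii) the two kernels describing these need not be calculated, because the agents' losses add up to the volatility matrix and the symmetry of that matrix forces both. For additive and multiplicative noise we then recover the persistent order parameters and the critical point $\alpha_c$, assuming stationarity without anomalous response, as the original work does.
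\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game \cite{CZ} many agents repeatedly decide whether to buy or to sell, and those on the less crowded side win. Each agent keeps score of a few fixed random strategies and tends to play the best one. All scores depend on the total bid, so an agent's past decisions return to it through the reactions of the others. This feedback, whose kinship with the reaction term of spin glasses was noted in \cite{CMZ}, is the main difficulty of the dynamics.

Heimel and Coolen \cite{HC} solved the deterministic batch version of the game with generating functionals. Coolen, Heimel and Sherrington \cite{CHS} extended the solution to decision noise whose strength varies between agents. Their central result is that a large market is equivalent to a single agent with coloured Gaussian noise and memory, both expressed through that agent's own correlation and response functions. Their phase diagrams are deduced from this. The derivation introduces three two-time order parameters and three conjugates, selects a saddle point of an oscillatory integral without error estimates, and takes the values of the conjugates and the calculation of the volatility from \cite{HC}.

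Equations of this type have since been proved for broad classes of iterations with a random matrix. The methods include Gaussian conditioning \cite{Bolthausen,Gerbelot} and reduction to message passing combined with universality theorems \cite{CCM,ChenLam,Han}. Closest to the present study is the rigorous dynamical cavity method of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ}. It constructs one effective process for the rows of the matrix and one for the columns, proves that the response coefficients concentrate, and identifies their limits. It rests on moment bounds for derivatives of every order, organised by subgraphs. These theorems cover many more iterations than ours. They assume Lipschitz update rules, however, and so do not apply as stated to binary decisions. We know of no earlier rigorous proof for the game itself.

Here we prove the result of \cite{CHS} for binary strategies and binary decisions, at fixed times and under assumptions (A1)--(A3) below. A first-order Taylor expansion gives the form of the single-agent equation, with two unknown and possibly random kernels. We then add up the agents' losses. The resulting identity says that a triangular matrix with unit diagonal is similar to a symmetric matrix. It is therefore the identity matrix, and this statement is the closed theory. The one step replaces the second effective process, the calculation of the response, the concentration estimates and the separate calculation of the volatility.

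Most of the tools are old. Adding one element is the cavity method \cite{MPV}, of which rigorous leave-one-out versions appear in \cite{BHX,Han,DGPZ}. Summing over the added element to obtain a self-consistency relation is familiar from random matrix theory \cite{SB}, and a preliminary smoothing is used in \cite{ChenLam,DGPZ}. What we have not seen before is the closure by symmetry. Apart from elementary probability, we quote only the standard bound on the norm of a random matrix.

\section{Model Definitions}

There are $N$ agents and $p$ values $\mu$ of the external information, with $p/N\to\alpha\in(0,\infty)$. Agent $j$ owns two strategies $R_{j1},R_{j2}\in\{-1,1\}^p$, all of whose components are independent fair signs. Put
\[
a_j=\frac{R_{j1}-R_{j2}}{\sqrt{2N}},\qquad b_j=\frac{R_{j1}+R_{j2}}{\sqrt{2N}} .
\]
The pairs $(a_j^\mu,b_j^\mu)$ are independent and centred, with covariance matrix $I/N$. In each pair one entry is zero and the other is $\pm\sqrt{2/N}$. The decision $s_j(t)$ determines the agent's bid vector $\beta_j(t)$, and the score differences $q_j$ evolve by
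\begin{equation}
\beta_j(t)=b_j+s_j(t)a_j,\qquad x(t)=\sum_j\beta_j(t),\qquad
q_j(t+1)=q_j(t)+\theta_j(t)-a_j\cdot x(t).
\label{eq:game}
\end{equation}
This is the batch process of \cite{CHS}, with couplings $J_{jk}=a_j\cdot a_k$, fields $h_j=a_j\cdot\sum_kb_k$, external forces $\theta_j$ and total bids $A^\mu_t=x^\mu(t)/\sqrt2$. Times run over $0,\dots,n$, with $n$ arbitrary but fixed. For $t\ge1$ the decisions are
\[
s_j(t)=\sigma[q_j(t),z_j(t)|T_j]\in\{-1,1\},
\]
where $\sigma$ is measurable, $T_j\ge0$ is a noise strength, and the $z_j(t)$ are independent with law $P$. We call $(T_j,q_j(0),s_j(0),\theta_j(\cdot))$, with $s_j(0)=\pm1$, the \emph{label} of agent $j$. The strategies, the labels and the noise are independent of one another. We assume the following.
\begin{itemize}
\item[(A1)] The empirical distribution of the labels converges weakly, in probability, to a non-random law. Its $T$-marginal is denoted by $W$.
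\item[(A2)] The set $\Delta$ of discontinuities of $\sigma$ is null for $dq\,P(dz)\,W(dT)$. On $\Delta$, ties may be broken by private coin tosses.
\item[(A3)] For a set of $T$ of positive $W$-measure, $\sigma[\cdot,\cdot|T]$ is not $dq\,P(dz)$-almost everywhere constant.
\end{itemize}
If $P$ has a symmetric density, (A2) and (A3) hold for every $W$, both for additive noise, $\sigma=\sgn[q+Tz]$, and for multiplicative noise, $\sigma=\sgn[q]\sgn[1+Tz]$. In \cite{CHS} the forces are common, the $T_j$ have a limiting distribution, the $q_j(0)$ are independent samples from one law, and $s_j(0)$ is drawn by the same rule with a fair coin at ties. Then (A1) follows from the law of large numbers whenever the probability of $s_j(0)=1$ given $q_j(0)$ is continuous in $T_j$, as it is in both examples. We write $d_j$ for the label together with $z_j(1),\dots,z_j(n)$. The empirical distribution of the $d_j$ converges in probability to the product $\nu$ of the label law and $P^{\otimes n}$.

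Let $X$ and $Y$ be the matrices with columns $a_j$ and $b_j$, and let $\kappa=1+\|X\|+\|Y\|$ in operator norm. For a $p\times N$ matrix with independent centred entries bounded by $\sqrt{2/N}$, and with $p=O(N)$, every moment of the norm is bounded uniformly in $N$ \cite{Vershynin}. So the moments of $\kappa$ are bounded, and $\|x(t)\|\le\kappa\sqrt N$.

Reversing the $\mu$th component of all strategies preserves their law and the $q_j$, and reverses $x^\mu$ alone. Hence $\E[x^\mu(t)x^{\mu'}(t)]=0$ for $\mu\ne\mu'$, and the average bid $p^{-1}\sum_\mu A_t^\mu$ tends to zero in $L^2$. Up to a vanishing error, the volatility matrix $\Xi$ of \cite{CHS} is therefore the noise average of $\frac12\Sigma^N$, where
\[
\Sigma^N_{tu}=p^{-1}x(t)\cdot x(u).
\]

Finally we define the single-agent process. Let $\Gamma$ be any lower triangular matrix with unit diagonal and $\Sigma$ any covariance matrix, both indexed by time. Draw $d\sim\nu$ and, independently, a centred Gaussian vector $\eta$ with covariance $\Sigma$. Set
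\begin{equation}
q(t+1)=q(t)+\theta(t)-\alpha\sum_{u\le t}\Gamma_{tu}s(u)+\sqrt\alpha\,\eta(t),
\qquad s(t)=\sigma[q(t),z(t)|T]\quad(t\ge1).
\label{eq:single}
\end{equation}
Averages over this process are written $\bra\cdots\ket$, and
\[
C_{tu}=\bra s(t)s(u)\ket,\qquad D_{tu}=1+C_{tu},\qquad
G_{tu}=\frac{\partial\bra s(t)\ket}{\partial\theta(u)} .
\]
The derivative refers to a shift of $\theta(u)$ at fixed $(\Gamma,\Sigma)$, so $G$ is strictly lower triangular. The theory of \cite{CHS} asserts that the game is described by (\ref{eq:single}) with
\begin{equation}
\Gamma=(I+G)^{-1},\qquad \Sigma=(I+G)^{-1}D\,(I+G^T)^{-1}.
\label{eq:closed}
\end{equation}

We denote by $[t]$ the block of indices $0,\dots,t$. A shift of $\theta$ is a shift of the mean of $\sqrt\alpha\,\eta$. If $\Sigma_{[t-1]}$ is invertible, differentiating the Gaussian density shows that row $t$ of $G$ exists and is given by
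\begin{equation}
G_{tu}=\alpha^{-1/2}\sum_{v<t}\bra s(t)\eta(v)\ket\,\big(\Sigma_{[t-1]}^{-1}\big)_{vu},\qquad u<t .
\label{eq:G}
\end{equation}
In the same way, if all of $\Sigma$ is invertible,
\begin{equation}
\bra s(t)\eta(u)\ket=\sqrt\alpha\,(G\Sigma)_{tu}\qquad\text{for all }t,u.
\label{eq:parts}
\end{equation}
For a smooth rule with bounded derivatives, (\ref{eq:parts}) is Gaussian integration by parts and holds for every $\Sigma$.

\section{Cavity Analysis}
\label{sec:cavity}

In this section and the next we replace $\sigma$ by a smooth rule. Extend $\sigma$ evenly to $T<0$, and let $\sigma_\epsilon$ be its convolution with a smooth probability density supported in the ball of radius $\epsilon$ in $\mathbb R^3$. Then $|\sigma_\epsilon|\le1$ and the derivatives of $\sigma_\epsilon$ are bounded. A binary function is locally constant where it is continuous. Thus $\Delta$ is closed, and $\sigma_\epsilon=\sigma$ outside its closed $\epsilon$-neighbourhood $\Delta_\epsilon$. By (A2), $\sigma_\epsilon$ inherits (A3) for all small $\epsilon$. We fix such an $\epsilon$.

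The letter $K$ stands for polynomials in $\kappa$ with coefficients independent of $N$, and $O_P$, $o_P$ denote orders in probability. For independent centred variables with $|w_k|\le c_k$, expanding the fourth power gives
\begin{equation}
\E\Big(\sum_kw_k\Big)^4\le3\Big(\sum_kc_k^2\Big)^2 .
\label{eq:fourth}
\end{equation}

\subsection{The Reaction to One Added Agent}

Write $\sigma'_j(t)=\partial_q\sigma_\epsilon[q_j(t),z_j(t)|T_j]$ for $t\ge1$, and define the $p\times p$ matrices
\[
H_t=\sum_j\sigma'_j(t)\,a_ja_j^T,\qquad M_{tt}=I,\qquad
M_{tu}=-H_t(I-H_{t-1})\cdots(I-H_{u+1})\quad(u<t).
\]
Their norms are at most $K$. Let $\Gamma^N_{tu}=p^{-1}\tr M_{tu}$ for $u\le t$, and $\Gamma^N_{tu}=0$ otherwise. We shall never evaluate these traces.

Choose an agent $i$ uniformly at random, independently of everything else. Hats will denote the game played without agent $i$, with unchanged normalisations. That game is determined by the $\sigma$-field $\F$ generated by $i$, all the $d_j$, and the strategies of the other agents. The pair $(a_i,b_i)$ is independent of $\F$. We claim that
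\begin{equation}
\|x(t)-\hat x(t)-\ell(t)\|=O_P(N^{-1/2}),\qquad\text{where }\ 
\ell(t)=\sum_{u\le t}\hat M_{tu}\beta_i(u).
\label{eq:linear}
\end{equation}

To prove this, put $L(t)=\sum_{u<t}\ell(u)$ and $e(t)=\sum_{u<t}[x(u)-\hat x(u)-\ell(u)]$. Then $e(1)=0$, and $q_j(t)-\hat q_j(t)=-a_j\cdot[L(t)+e(t)]$ for $j\ne i$. The definition of $M$ says that $\ell(t)=\beta_i(t)-\hat H_tL(t)$ for $t\ge1$, so
\[
e(t+1)-e(t)=\sum_{j\ne i}\big[s_j(t)-\hat s_j(t)+\hat\sigma'_j(t)\,a_j\cdot L(t)\big]\,a_j .
\]
By Taylor's theorem the bracket is bounded by a constant times $|a_j\cdot e(t)|+|a_j\cdot L(t)|^2$. Therefore
\begin{equation}
\|e(t+1)\|\le K\|e(t)\|+K\Big(\sum_{j\ne i}|a_j\cdot L(t)|^4\Big)^{1/2}.
\label{eq:error}
\end{equation}
Since $|s_i|\le1$, the quantity $|a_j\cdot L(t)|$ is bounded by a sum of a fixed number of terms $|a_j^T\hat Ma_i|$ and $|a_j^T\hat Mb_i|$, with $\hat M$ among the $\hat M_{uv}$. By (\ref{eq:fourth}), each has fourth moment at most $12\|\hat M^Ta_j\|^4/N^2$ given $\F$. The sum in (\ref{eq:error}) is thus $O_P(1/N)$, and (\ref{eq:linear}) follows by induction on $t$.

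Given $\F$, the forms $a_i^T\hat Ma_i$ and $b_i^T\hat Mb_i$ have mean $N^{-1}\tr\hat M$, and the two mixed forms have mean zero. Terms of such a form are uncorrelated unless they have the same set of indices $\{\mu,\mu'\}$. All four conditional variances are therefore $O(\|\hat M\|_F^2/N^2)=O_P(1/N)$, where $\|\cdot\|_F$ is the Frobenius norm. Taking scalar products in (\ref{eq:linear}), we find
\begin{equation}
\begin{aligned}
a_i\cdot x(t)&=a_i\cdot\hat x(t)+\alpha\sum_{u\le t}\hat\Gamma^N_{tu}\,s_i(u)+o_P(1),\\
b_i\cdot x(t)&=b_i\cdot\hat x(t)+\alpha\sum_{u\le t}\hat\Gamma^N_{tu}+o_P(1).
\end{aligned}
\label{eq:cavity}
\end{equation}
The dependence of $s_i$ on $(a_i,b_i)$ does no harm here, since $s_i$ enters only through bounded scalar coefficients.

Removing the agent also leaves macroscopic quantities unchanged. Fix a bounded Lipschitz function $f$ of an agent's data and path, and set
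\[
F^N=\frac1N\sum_jf(d_j,q_j,s_j),\qquad \Lambda^N=(\Gamma^N,\Sigma^N,F^N).
\]
By (\ref{eq:linear}), $\|x(t)-\hat x(t)\|=O_P(1)$, whence $\sum_{j\ne i}|q_j(t)-\hat q_j(t)|^2=O_P(1)$. Since $\partial_q\sigma_\epsilon$ is Lipschitz, $H_t-\hat H_t$ has Frobenius norm $O_P(1)$, and then so has $M_{tu}-\hat M_{tu}$. The Cauchy--Schwarz inequality now gives, for all three components,
\begin{equation}
\Lambda^N-\hat\Lambda^N=O_P(N^{-1/2}).
\label{eq:stable}
\end{equation}

\subsection{The Gaussian Field}

To apply the central limit theorem in (\ref{eq:cavity}), we must check that no single $\mu$ dominates. Let a superscript $\circ$ denote the game in which the $\mu$th components of all $a_j$ and $b_j$ are set to zero. By (\ref{eq:game}), the vectors of all $N$ scores obey
\[
\|q(t+1)-q^\circ(t+1)\|\le K\|q(t)-q^\circ(t)\|+\kappa|x^\mu(t)| .
\]
Hence $\|s(t)-s^\circ(t)\|\le K\sum_{u<t}|x^\mu(u)|$, and so
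\[
|x^\mu(t)|\le\Big|\sum_j\big[b_j^\mu+s^\circ_j(t)a_j^\mu\big]\Big|+K\sum_{u<t}|x^\mu(u)|,
\]
with the same $K$ for all $\mu$. The $s_j^\circ$ are independent of the $\mu$th components, so by (\ref{eq:fourth}) the sum over $j$ has fourth moment at most $12$. A union bound over $\mu$ and induction on $t$ give $\max_\mu|x^\mu(t)|=O_P(N^{1/4})$. The same holds for $\hat x$, because $\|x-\hat x\|=O_P(1)$.

Given $\F$, the vector $(a_i\cdot\hat x(t),\,b_i\cdot\hat x(t))_{t\le n}$ is thus a sum over $\mu$ of independent centred terms which are uniformly $O_P(N^{-1/4})$. Its $a$-part and $b$-part are uncorrelated, and each has covariance $(p/N)\hat\Sigma^N=O_P(1)$. Expanding each factor to second order shows that its conditional characteristic function differs by $o_P(1)$ from that of the Gaussian with this covariance.

\subsection{The Limit $N\to\infty$}

The sequence $\Lambda^N$ is tight. Take any subsequence along which it converges in law, to a possibly random limit $\Lambda=(\Gamma,\Sigma,F)$. As $i$ is uniform and $\nu$ is non-random, $(\Lambda^N,d_i)$ converges to $(\Lambda,d)$ with $d\sim\nu$ independent of $\Lambda$. By (\ref{eq:stable}) we may interchange $\Lambda^N$ and $\hat\Lambda^N$. The pair $(\hat\Lambda^N,d_i)$ is $\F$-measurable, so the previous paragraph gives the joint convergence in law
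\[
(\Lambda^N,\ d_i,\ a_i\cdot\hat x,\ b_i\cdot\hat x)\ \longrightarrow\ (\Lambda,\ d,\ -\sqrt\alpha\,\eta,\ \sqrt\alpha\,\eta'),
\]
where, given $(\Lambda,d)$, the vectors $\eta$ and $\eta'$ are independent centred Gaussians with covariance $\Sigma$. Insert (\ref{eq:cavity}) into (\ref{eq:game}). The solution of the resulting recursion depends continuously on its inputs. Hence $(q_i,s_i)$ converges, jointly with the variables above, to the process (\ref{eq:single}) with kernels $(\Gamma,\Sigma)$.

\section{The Closed Equations}
\label{sec:closed}

It remains to identify $\Lambda$. Averaging over the choice of $i$ gives two exact identities:
\[
\E\big[f(d_i,q_i,s_i)\,\big|\,\Lambda^N\big]=F^N,\qquad
\E\big[\beta_i(u)\cdot x(t)\,\big|\,\Lambda^N\big]=\frac pN\,\Sigma^N_{tu}.
\]
The second is our sum rule. It just restates $\sum_j\beta_j=x$; for $u=t$ it says that the agents' losses add up to the volatility.

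Multiply both identities by a bounded continuous function of $\Lambda^N$, take expectations, and pass to the limit. This is allowed by uniform integrability, since $\E|\beta_i(u)\cdot x(t)|^2\le2\E\kappa^4$ and $(p/N)|\Sigma^N_{tu}|\le\kappa^2$. With $\bra\cdots\ket$ evaluated at the kernels $(\Gamma,\Sigma)$, we obtain almost surely $F=\bra f\ket$ and, by (\ref{eq:cavity}),
\[
\alpha\Sigma_{tu}=\alpha\sum_v\Gamma_{tv}\big[1+\bra s(v)s(u)\ket\big]-\sqrt\alpha\,\bra\eta(t)s(u)\ket .
\]
By (\ref{eq:parts}) this reads $\Sigma(I+G^T)=\Gamma D$, that is,
\begin{equation}
(I+G)\,\Sigma\,(I+G^T)=UD,\qquad U=(I+G)\Gamma .
\label{eq:sumrule}
\end{equation}

The left-hand side is symmetric, and $U$ is lower triangular with unit diagonal. Suppose that $D$ is positive definite. Then
\[
D^{-1/2}\,U\,D^{1/2}=D^{-1/2}\,(UD)\,D^{-1/2}
\]
is a symmetric matrix all of whose eigenvalues equal $1$. Hence $U=I$, and (\ref{eq:sumrule}) turns into the two equations (\ref{eq:closed}).

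Positivity follows from one observation: \emph{if $\Sigma_{[t-1]}$ is positive definite, then so is $D_{[t]}$.} Indeed, let $1\le u\le t$, and condition on the label, on $z(1),\dots,z(u-1)$ and on $\eta(0),\dots,\eta(u-2)$. This fixes $s(0),\dots,s(u-1)$, and leaves $(q(u),z(u))$ with a law equivalent to $dq\,P(dz)$. By (A3), $s(u)$ is not a function of the earlier decisions. Since $s(0)\ne0$, the decisions up to time $t$ are linearly independent in $L^2$. Thus $D_{[t]}\ge C_{[t]}>0$.

By triangularity, (\ref{eq:sumrule}) holds on each block $[t]$ separately. We have $D_{00}=2$. If $D_{[t]}>0$, the argument above gives (\ref{eq:closed}) on $[t]$, hence $\Sigma_{[t]}>0$, hence $D_{[t+1]}>0$. This proves (\ref{eq:closed}) on all blocks.

Equations (\ref{eq:closed}) have exactly one solution. The blocks $C_{[t]}$ and $G_{[t]}$ depend only on $\Gamma_{[t-1]}$ and $\Sigma_{[t-1]}$, so (\ref{eq:closed}) is an explicit recursion starting from $\Gamma_{00}=1$, $\Sigma_{00}=2$. By the observation, $\Sigma$ remains positive definite at each step. This reasoning applies to the binary rule too, with $G$ given by (\ref{eq:G}).

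Every subsequential limit $\Lambda$ therefore has the same non-random value. For the smooth rule we conclude that $\Sigma^N\to\Sigma$ and $F^N\to\bra f\ket$ in probability, with kernels given by (\ref{eq:closed}).

\section{Binary Decisions}

We now mark the smoothed game and its single-agent process by a superscript $\epsilon$, and let $\epsilon\to0$.

First consider the single-agent processes. Suppose that $(\Gamma^\epsilon,\Sigma^\epsilon)\to(\Gamma,\Sigma)$ on $[t-1]$, as is trivially true for $t=1$. Couple the processes by using the same $d$ and $\eta^\epsilon=(\Sigma^\epsilon_{[t-1]})^{1/2}g$, with one standard Gaussian vector $g$. By (A2) and $\Sigma>0$, almost surely $(q(u),z(u),T)\notin\Delta$ for $1\le u\le t$. Successively in $u$, it follows that $q^\epsilon(u)\to q(u)$ and $s^\epsilon(u)\to s(u)$ almost surely. So $C^\epsilon_{[t]}\to C_{[t]}$ and, by (\ref{eq:G}), $G^\epsilon_{[t]}\to G_{[t]}$. Then (\ref{eq:closed}) gives convergence of the kernels on $[t]$. By induction, the kernels and the path laws converge at all times.

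Next run the binary and the smoothed $N$-agent games with the same strategies and data. Call a quantity \emph{negligible} if it tends to zero in probability when $N\to\infty$ and then $\epsilon\to0$. We show by induction that $N^{-1}\|s(t)-s^\epsilon(t)\|^2$ is negligible. It vanishes at $t=0$. By (\ref{eq:game}),
\begin{equation}
\|q(t)-q^\epsilon(t)\|\le\kappa^2\sum_{u<t}\|s(u)-s^\epsilon(u)\|,\qquad
\|x(t)-x^\epsilon(t)\|\le\kappa\|s(t)-s^\epsilon(t)\| .
\label{eq:compare}
\end{equation}
Fix $r>0$. For $\epsilon\le r$, an agent with $s_j(t)\ne s_j^\epsilon(t)$ must have
\[
|q_j(t)-q_j^\epsilon(t)|>r\qquad\text{or}\qquad(q_j^\epsilon(t),z_j(t),T_j)\in\Delta_r .
\]
The fraction of agents of the first kind is negligible, by (\ref{eq:compare}) and the induction hypothesis. For the second kind we apply the two weak convergences already proved to the closed set $\Delta_r$. In the double limit, their expected fraction is at most $\Prob[(q(t),z(t),T)\in\Delta_r]$. This tends to zero with $r$, which completes the induction. By (\ref{eq:compare}), the differences between the two games in $F^N$ and in $\Sigma^N$ are negligible. The conclusion of Section \ref{sec:closed} thus holds for the binary rule.

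Finally, $G$ is the response function of the game itself. Take common forces $\theta_j=\theta$, and perturb them at one time $u$ to $\theta(u)+h\rho_j$, with independent fair signs $\rho_j$. Then
\begin{equation}
G_{tu}=\lim_{h\to0}\ \lim_{N\to\infty}\ \frac1{hN}\sum_j\E[\rho_js_j(t)].
\label{eq:response}
\end{equation}
Both sides vanish for $u\ge t$. For $u<t$, the perturbed labels satisfy (A1), so the inner limit is the symmetric difference quotient of $\bra s(t)\ket$ in $\theta(u)$, at the kernels of the perturbed game. By the mean value theorem it equals (\ref{eq:G}) at those kernels and an intermediate force. The coupling argument above, with $h\to0$ in place of $\epsilon\to0$, shows that the kernels and this expression converge to their unperturbed values.\footnote{Taking $h\to0$ first gives, when the derivatives exist, the expression $N^{-1}\sum_j\partial\E s_j(t)/\partial\theta_j(u)$ of \cite{CHS}. In general it has to be read with the order of limits in (\ref{eq:response}). For $\sigma=\sgn[q]$, $\theta=0$ and a common irrational $q_j(0)$, all score increments are rational and no score ever vanishes. The derivative at finite $N$ is then zero, whereas $G_{10}>0$.}
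We have proved the following.

\medskip\noindent
\textbf{Theorem.} \emph{Assume (A1)--(A3), and fix $\alpha>0$ and a time horizon $n$. Equations (\ref{eq:single}) and (\ref{eq:closed}) have a unique solution, and its $\Sigma$ is positive definite. As $N\to\infty$, the empirical distribution of the paths $(d_j,q_j,s_j)$ converges weakly, in probability, to the law of this single-agent process. Moreover, in $L^1$,}
\[
\frac1N\sum_js_j(t)s_j(u)\to C_{tu},\qquad
\frac1p\sum_\mu A^\mu_t\to0,\qquad
\frac1p\sum_\mu A_t^\mu A_u^\mu\to\frac12\Sigma_{tu},
\]
\emph{so that $\Xi\to\frac12\Sigma$. For common forces, $G$ is the response function in the sense of (\ref{eq:response}).}
\medskip

Convergence in $L^1$ follows from convergence in probability and the moment bounds on $\kappa$.

The first time steps of \cite{CHS} can now be read off. Given the label, $q(1)$ is Gaussian with mean $q(0)+\theta(0)-\alpha s(0)$ and variance $2\alpha$. This determines $C_{10}$ and $G_{10}$, and then $\Sigma_{10}=1+C_{10}-2G_{10}$ and $\Sigma_{11}=2-2G_{10}(1+C_{10})+2G_{10}^2$.

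\section{Stationary State Without Anomalous Response}

Let $\theta=0$, let $P$ have a symmetric density, and let the noise be additive or multiplicative. The solutions for different horizons are consistent, so (\ref{eq:single}) is defined for all times. As in \cite{CHS}, we now \emph{assume} a stationary state with finite integrated response. All we need is that there are real numbers $c$ and $k$ with
\begin{equation}
\lim_{\tau,\tau'\to\infty}\frac1{\tau\tau'}\sum_{t<\tau}\sum_{u<\tau'}C_{tu}=c,\qquad
\lim_{\tau\to\infty}\frac1\tau\sum_{u<\tau}\Big|\sum_{t<\tau}G_{tu}-k\Big|=0 .
\label{eq:stationary}
\end{equation}
Both conditions follow from the ansatz of \cite{CHS}, in which $C$ and $G$ depend only on time differences and $\sum_tG(t)=k$ converges. The first is then the mean ergodic theorem, and the second is Ces\`aro convergence. We follow the separation into frozen and fickle agents of \cite{HC,CHS}, and treat all noise types together.

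\subsection{Time Averages}

Write $\bar v_\tau=\tau^{-1}\sum_{t<\tau}v(t)$. For any sequence $v$ bounded in $L^2$, condition (\ref{eq:stationary}) implies
\begin{equation}
\overline{(Gv)}_\tau-k\,\bar v_\tau\to0\quad\text{in }L^2 .
\label{eq:average}
\end{equation}
This applies to $\eta(t)$ and to $v(t)=q(t+1)-q(t)$. Indeed, in the game $(p/N)\Sigma^N_{tt}\le\kappa^2$ and $N^{-1}\sum_j(a_j\cdot x(t))^2\le\kappa^4$ at all times, and the Theorem and Fatou's lemma carry these bounds to the limit.

The Gaussian sequence $\zeta=(I+G)\eta$ has covariance $D$, and (\ref{eq:single}) can be written
\[
(I+G)\,v=\sqrt\alpha\,\zeta-\alpha s .
\]
By the first condition in (\ref{eq:stationary}), $\bar s_\tau$ and $\bar\zeta_\tau/\sqrt\alpha$ are Cauchy in $L^2$. Call their limits $m$ and $Z$. Then $\bra m^2\ket=c$, and $Z$ is a centred Gaussian of variance $(1+c)/\alpha$, independent of $T$. By (\ref{eq:average}), $(1+k)\bar\eta_\tau\to\sqrt\alpha Z$, so $k\ne-1$. Average the last display over time, and average (\ref{eq:parts}) over both times. We find that $q(\tau)/\tau$ converges in probability to a limit $\tilde q$, and
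\begin{equation}
(1+k)\,\tilde q=\alpha(Z-m),\qquad \bra mZ\ket=\frac{k(1+c)}{1+k}.
\label{eq:static}
\end{equation}
The fraction of frozen agents is $\phi=\Prob[\tilde q\ne0]$.

\subsection{Additive and Multiplicative Decision Noise}

Put $\lambda(T)=1$ for additive noise, and $\lambda(T)=\int P(dz)\sgn[1+Tz]\in[0,1]$ for multiplicative noise. Let $w$ be the law of $\lambda=\lambda(T)$. In both cases the mean decision $\int P(dz)\,\sigma[q,z|T]$ lies in $[-\lambda,\lambda]$ and tends to $\pm\lambda$ as $q\to\pm\infty$. The differences between $s(t)$ and the mean decision at $q(t)$ are bounded martingale differences, so their time average vanishes in $L^2$. Consequently $|m|\le\lambda$, and $m=\lambda\sgn[\tilde q]$ wherever $\tilde q\ne0$.

In particular $m\tilde q\ge0$. Since (\ref{eq:static}) gives $(1+k)^2\bra m\tilde q\ket=\alpha(k-c)$, we have $k\ge c\ge0$. So $\tilde q$ has the sign of $Z-m$. It follows that $m$ is $Z$ clipped to $[-\lambda,\lambda]$, and that the agent is frozen exactly when $|Z|>\lambda$.

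Integration by parts now gives $\bra mZ\ket=(1+c)(1-\phi)/\alpha$. By (\ref{eq:static}), $(1-\phi)/\alpha=k/(1+k)<1$. Evaluating the Gaussian integrals for $\phi$ and for $c=\bra\min(Z^2,\lambda^2)\ket$, with $y=\sqrt{\alpha/[2(1+c)]}$, we obtain
\begin{equation}
\phi=1-\int w(d\lambda)\erf[\lambda y],\qquad
c=\frac{1-\phi}{2y^2}-B(y),\qquad
k=\frac{1-\phi}{\alpha-1+\phi},
\label{eq:persistent}
\end{equation}
where
\[
B(y)=\int w(d\lambda)\Big\{\frac{\lambda\,e^{-\lambda^2y^2}}{y\sqrt\pi}-\lambda^2\big(1-\erf[\lambda y]\big)\Big\}.
\]
These are the stationary equations of \cite{CHS}.

The equations for $c$ and $\phi$ have exactly one solution for each $\alpha$. With $g$ a standard Gaussian, they amount to
\[
\alpha=2y^2+\bra\min(g^2,2\lambda^2y^2)\ket ,
\]
and the right-hand side increases strictly from $0$ to $\infty$ with $y$. They also give $\alpha-1+\phi=2y^2[1-B(y)]$. Leave aside the case $\lambda\equiv0$, in which $c=k=0$ and $\phi=1$ for every $\alpha$. Then
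\[
B'(y)=-\frac1{y^2\sqrt\pi}\int w(d\lambda)\,\lambda\,e^{-\lambda^2y^2}<0,
\]
and $B$ decreases from $\infty$ to $0$. The inequality $1-\phi<\alpha$ is therefore equivalent to $\alpha>\alpha_c$, where
\begin{equation}
B(y_c)=1,\qquad \alpha_c=\int w(d\lambda)\erf[\lambda y_c].
\label{eq:critical}
\end{equation}
We have shown the following.

\medskip\noindent
\textbf{Corollary.} \emph{Take additive or multiplicative noise with a symmetric density $P$, with $\theta=0$ and $\lambda$ not almost surely zero. If the single-agent process satisfies (\ref{eq:stationary}), then $\alpha>\alpha_c$ and $(c,\phi,k)$ is the unique solution of (\ref{eq:persistent}). The value of $k$ in that solution diverges as $\alpha$ decreases to $\alpha_c$.}
\medskip

For additive noise $w$ is concentrated at $1$. The persistent order parameters and $\alpha_c\approx0.3374$ are then those of the deterministic game, whatever $W$ is. For multiplicative noise, (\ref{eq:critical}) with one or two atoms in $w$ gives the homogeneous and the bimodal phase diagrams of \cite{CHS}.

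\section{Discussion}

The single-agent theory of the batch game follows from one linear expansion and one sum rule. We never compute the response of the market. It is enough that the response is causal, that its instantaneous part is the identity, and that its normalised trace does not notice the removal of one agent. The symmetry of the volatility matrix then fixes both the memory and the noise, and self-averaging follows from uniqueness. The binary strategies are handled directly, with no comparison to a Gaussian model. The argument exploits the fact that the total bid is the plain sum of the individual bids, and we do not claim that it reproves the general theorems of \cite{CCM,Han,DGPZ}.

The Theorem holds on both sides of the transition, but only at times that do not grow with $N$. The Corollary excludes (\ref{eq:stationary}) for $\alpha\le\alpha_c$. That (\ref{eq:stationary}) does hold for $\alpha>\alpha_c$ remains an assumption, here as in \cite{CHS}. We have not discussed the closed formula for the stationary volatility given there, which its authors present as an approximation.

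\end{document}
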